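\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,fullpage}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Cov}{Cov}

\title{Sharp Bounds on Spurious Between-Group Persistence\\ in Conditional Rank-Rank Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The gap between the rank-rank slope $\rho$ and the conditional rank-rank slope $\rho_C$ is reported as between-group persistence. We ask how large it can be when the covariates are independent of the parent's outcome, so that no group has an advantage to pass on. If dependence is positive in every group, the supremum of the gap is $3/(8+2\pi)\approx0.21$, and the gap can approach half of overall persistence. Without positivity the two slopes can have opposite signs, and we determine which reversals are possible: for $\rho_C\le0$ the sharp bound is $\rho\le(1+\rho_C)-\frac{4+\pi}{24}(1+\rho_C)^2$. Both results come from the joint range of $\rho_C$ and the slope of the child's marginal rank on the parent's conditional rank. We characterize this range for arbitrary covariates through one concave function, which we find in closed form on half of its domain and to within $0.0072$ on the other half. We also obtain the exact range of $\rho$ given the within-group copulas, and sharp constants for two groups. Recently reported U.S.\ income slopes lie inside the region that an independent covariate can generate.
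\end{abstract}

\section{Introduction}
Studies of intergenerational mobility often summarize persistence by regressing the child's rank on the parent's rank \citep{dahl,chetty}. For continuous outcomes the slope $\rho$ of this rank-rank regression (RRR) is Spearman's correlation. That interpretation is lost when covariates are added as regressors \citep{cw}. The conditional rank-rank regression (CRRR) of \citet{crrr} keeps it by ranking both generations within covariate groups. Its slope $\rho_C$ is the average within-group Spearman correlation, a parameter also studied by \citet{liu}. \citet{wfw} estimate $\rho_C$ with deep conditional transformation models, and \citet{eg} develop debiased estimators.

A main use of CRRR is to split overall persistence in two. Following \citet{crrr}, \citet{wfw} call $\rho-\rho_C$ \emph{between-group persistence}, and they attribute $0.059$ of an overall U.S.\ slope of $0.180$ to it. This suggests a placebo question. Suppose that the covariate is independent of the parent's outcome, as a randomized treatment is and as the child's sex nearly is. All groups then start from the same parental distribution, and no group difference exists that could persist. How much between-group persistence can the decomposition still report?

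The gap need not vanish, a phenomenon known for other measures as noncollapsibility \citep{grp}. In the two-country design used by both \citet{crrr} and \citet{wfw}, the covariate is independent of one outcome and the gap is negative. Earlier work does not determine its possible size. The decomposition of \citet{hertz} concerns linear slopes. \citet{tu} derive a covariance decomposition for marginal ranks and, guided by simulations, replace its within-group correlation by $\rho_C$. For our covariate, their approximation makes $\rho$ a shrunken copy of $\rho_C$. \citet{jv} bound $\rho_C$ in terms of the conditional copulas, and read a discrepancy from $\rho$ as evidence of confounding. Exact regions are known for several pairs of coefficients of a single copula \citep{spt,ar}, but $\rho$ depends on the group margins as well as on the group copulas. To our knowledge, no sharp bound on the gap has been given.

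This paper answers the question. Our contributions are as follows.
\begin{enumerate}
\item \emph{Size of the gap.} Under positive dependence in every group, the supremum of $\rho-\rho_C$ is $3/(8+2\pi)$. For two equal groups, such as sons and daughters, the maximum is $3/16$.
\item \emph{Sign reversals.} We give the region where the slopes have opposite signs in closed form. When $\rho_C=0$, the supremum of $|\rho|$ is $(20-\pi)/24\approx0.70$.
\item \emph{Arbitrary covariates.} With no independence assumption, we characterize the joint range of the CRRR slope and the slope of its variant CRRR$'$ \citep{crrr}.
\item \emph{Given copulas.} For finitely many groups with known copulas, we express the exact range of $\rho$ through isotonic regressions within groups.
\end{enumerate}

Section 2 introduces the slopes and the curves used to compare them. Section 3 constructs the extremal populations, and Section 4 states the bounds. Section 5 gives examples, Section 6 revisits the U.S.\ estimates, and Section 7 concludes. All proofs are in the Appendix.

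\section{Basic Concepts}
We use the following notation.
\begin{itemize}
\item $Y$ and $W$ are the outcomes of child and parent, and $X\in\mathbb R^p$ is a covariate vector. A \emph{population} is a law of $(Y,W,X)$, and a \emph{group} is a value of $X$.
\item $F_x=F_{Y\mid X}(\cdot\mid x)$ and $F_{W\mid X}(\cdot\mid x)$ are assumed continuous for every $x$ throughout.
\item The marginal ranks are $R_Y=F_Y(Y)$ and $R_W=F_W(W)$. The conditional ranks are $U=F_{Y\mid X}(Y\mid X)$ and $V=F_{W\mid X}(W\mid X)$. We put $S=2V-1$, which is uniform on $[-1,1]$ in each group.
\item Primes denote independent copies. $\E_x$ is expectation given $X=x$, and $\E_{xx'}$ is expectation given $X=x$ and $X'=x'$.
\item $G(Z)=\frac32\E|Z-Z'|$ is Gini's mean difference, scaled so that $G(S)=1$.
\end{itemize}

\subsection{Overall, Conditional and Mixed Slopes}
The three slopes of interest are
\[
\rho=12\Cov(R_Y,R_W),\qquad \rho_C=12\Cov(U,V),\qquad \rho_M=12\Cov(R_Y,V).
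\]
We have $\rho_C=\E\rho_X$, where $\rho_x$ is Spearman's correlation in group $x$. The mixed slope $\rho_M$ is the CRRR$'$ slope of \citet{crrr}. It splits the reported gap into two terms:
\begin{equation}\label{eq:split}
\rho-\rho_C=(\rho-\rho_M)+(\rho_M-\rho_C),\qquad |\rho-\rho_M|\le\{12\,\E(R_W-V)^2\}^{1/2},
\end{equation}
where the inequality is Cauchy--Schwarz. If $W$ is independent of $X$, then $R_W=V$ and the first term is zero. Our task is to bound the second.

\subsection{Concentration Curves and Isotonic Scores}
For a bounded variable $T$ with $\E[T\mid X]=0$, define
\[
M_x^T(u)=-\E_x[T\,\I\{U\le u\}],\qquad M_x=M_x^S,\qquad Q(u)=u(1-u).
\]
Up to sign, $M_x$ is an absolute concentration curve \citep{ys}. It is $1$-Lipschitz, and $|M_x|\le Q$ because $S$ is uniform.

Let $\overline M_x$ be the least concave majorant of $M_x$. Then $0\le\overline M_x\le Q$, so $\overline M_x$ is also $1$-Lipschitz. Its negative left derivative $z_x$ is nondecreasing, and is the isotonic regression of $S$ on $U$ in group $x$ \citep{barlow}. We call $Z_x=z_x(U)$ the \emph{isotonic score} of the group, and we set
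\[
\bar\rho_x=6\int_0^1\overline M_x(u)\,du .
\]
The score obtained from $-S$ in place of $S$ is denoted by $Z_x^-$.

\section{Methodology and Extremal Construction}\label{sec:construction}

\subsection{Partition Groups}
Let $\Pi$ be a partition of $[-1,1]$ into finitely many intervals, called cells. Write $m_\Pi(s)$ for the midpoint of the cell containing $s$. Let $Q_\Pi$ interpolate $Q$ linearly at the nodes $(1+t)/2$, where $t$ runs over the cell endpoints. Then
\[
-Q_\Pi'(u)=m_\Pi(2u-1)\quad\text{a.e.},\qquad
r_\Pi:=6\int_0^1Q_\Pi=3\,\E[S\,m_\Pi(S)]=3\,\E[m_\Pi(S)^2].
\]
We attach two copulas to $\Pi$. Both are ordinal sums \citep{nelsen}.
\begin{itemize}
\item In the \emph{block copula}, $2U-1$ and $S$ fall in the same cell and are independent given that cell. Here $M_x=\overline M_x=Q_\Pi$ and $\rho_x=r_\Pi$.
\item In the \emph{reversed copula}, $S$ is the reflection of $2U-1$ about the midpoint of its cell. Here $M_x=2Q_\Pi-Q$, $\overline M_x=Q_\Pi$ and $\rho_x=2r_\Pi-1$.
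\end{itemize}

\subsection{The Frontier Function}
A \emph{partition score} is a variable distributed as $m_\Pi(S)$, where $\Pi$ is a random partition independent of the uniform variable $S$. Define
\begin{equation}\label{eq:Lambda}
\Lambda(r)=\sup\big\{G(Z):\ Z\text{ is a partition score},\ 3\,\E Z^2\le r\big\},\qquad 0\le r\le1 .
\end{equation}
Each group is to carry its own partition. The constraint then controls the within-group slope. The objective is the overall slope that results when children from all groups are ordered by their scores.

\subsection{The Extremal Partition}
Fix $r\in[0,1/2]$. Make at most one cut in $[-1,1]$, placing it in $dt$ with probability
\begin{equation}\label{eq:cut}
\frac{4r}{3}\,\frac{dt}{(1+t^2)^2},\qquad -1<t<1 .
\end{equation}
A cut is made with total probability $(2+\pi)r/3<1$. We denote the resulting partition score by $Z_*$, and we will show that it attains the supremum in \eqref{eq:Lambda}.

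With block copulas, parental rank is irrelevant in the groups that have no cut. In every other group, all that matters is whether the parent lies above a threshold specific to that group.

\section{Sharp Bounds}
We use two assumptions, each only where it is cited.

\begin{assumption}[Balance]\label{ass:bal}
$W$ is independent of $X$.
\end{assumption}

\begin{assumption}[Positive within-group dependence]\label{ass:pos}
In every group, $u\mapsto\E_x[V\mid U=u]$ is nondecreasing.
\end{assumption}

\begin{remark}
Assumption~\ref{ass:pos} says that each $M_x$ is concave. It holds for copula densities that are totally positive of order two, such as Gaussian copulas with correlation in $[0,1)$. Block copulas have such densities, so the sharp constants below are unchanged under this stronger condition. If $X$ is independent of $Y$ instead of $W$, the results apply with the generations interchanged.
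\end{remark}

We first write the slopes as averages over pairs of groups.

\begin{lemma}[Pairwise representation]\label{lem:pair}
If $T$ is bounded and has mean zero in each group, then
\begin{equation}\label{eq:pair}
\tfrac32\,\E_{xx'}[\sgn(Y-Y')(T-T')]=3\,\E_{xx'}\big[M_x^T(F_x(Y'))+M_{x'}^T(F_{x'}(Y))\big].
\end{equation}
Let $\rho_{xx'}$ denote this quantity for $T=S$. Then $\rho_M=\E\rho_{XX'}$ and $\rho_{xx}=\rho_x=6\int_0^1M_x$.
\end{lemma}

\begin{lemma}[Isotonic scores]\label{lem:iso}
For all groups $x$ and $x'$, with scores drawn independently:
\begin{enumerate}
\item[(i)] $\E_x[S\mid Z_x]=Z_x$;
\item[(ii)] $\bar\rho_x=G(Z_x)\le(1+\rho_x)/2$;
\item[(iii)] $\rho_{xx'}\le\frac32\E|Z_x-Z'_{x'}|\le\bar\rho_x+\bar\rho_{x'}$.
\end{enumerate}
Under Assumption~\ref{ass:pos}, moreover, $\bar\rho_x=\rho_x$ and $\rho_{xx'}\ge0$.
\end{lemma}

\begin{theorem}[Range of $\rho$ given the copulas]\label{thm:given}
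Let $X$ take the values $1,\dots,k$ with positive probabilities $p_1,\dots,p_k$. Fix the copula of each group and let the group margins vary.
\begin{enumerate}
\item[(i)] The set of possible values of $\rho$ is
$\big[-1+\sum_ip_i^3(1+\rho_i),\ 1-\sum_ip_i^3(1-\rho_i)\big]$.
\item[(ii)] Under Assumption~\ref{ass:bal} the set is
\[
\Big[\sum_ip_i^2\rho_i-\tfrac32\sum_{i\ne j}p_ip_j\E|Z_i^--Z_j^-|,\quad
\sum_ip_i^2\rho_i+\tfrac32\sum_{i\ne j}p_ip_j\E|Z_i-Z_j|\Big],
\]
where the scores of different groups are independent.
\end{enumerate}
\end{theorem}

Part (i) is an elementary benchmark: with many small groups and no balance, $\rho_C$ says almost nothing about $\rho$. The upper endpoint in (ii) is reached by sorting children on their isotonic scores. This is a continuous form of the classical rule for merging chains of jobs in scheduling \citep{sidney}.

To optimize over the copulas as well, we reduce them to partitions. The next lemma is a finite version of the extreme-point description of \citet{kms}; we include a direct proof.

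\begin{lemma}[Reduction to partitions]\label{lem:poly}
Let $M$ be concave with $0\le M\le Q$, and let $M^N$ be its linear interpolant at $0,1/N,\dots,1$. Then $M^N$ is a convex combination $\sum_\Pi\lambda_\Pi Q_\Pi$ over partitions whose nodes lie on this grid. The weights can be chosen as Borel functions of the grid values of $M$.
\end{lemma}

\begin{theorem}[Finitely many groups]\label{thm:finite}
Let Assumption~\ref{ass:bal} hold, with group shares $p_1,\dots,p_k$.
\begin{enumerate}
\item[(i)] $|\rho-\rho_C|\le1-\sum_ip_i^2$.
\item[(ii)] If Assumption~\ref{ass:pos} holds and all groups share one copula, then $\rho_C\sum_ip_i^2\le\rho\le\rho_C$.
\item[(iii)] If Assumption~\ref{ass:pos} holds and $k=2$, then $\rho-\rho_C\le\frac34p_1p_2$.
\end{enumerate}
Each bound is attained for every choice of shares.
\end{theorem}

Part (ii), with the generations interchanged, explains why the gap cannot be positive in the two-country design. Under both assumptions, a positive gap requires the copula to vary across groups. We now allow any covariate distribution.

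\begin{lemma}[Properties of the frontier]\label{lem:front}
$\Lambda$ is concave and strictly increasing, $\Lambda(r)\le\sqrt r$, and $\Lambda(1)=1$. For $0<r<1$, the supremum in \eqref{eq:Lambda} is unchanged if $\Pi$ must take finitely many values and $3\,\E Z^2=r$.
\end{lemma}

\begin{theorem}[Joint range of the slopes]\label{thm:region}
Every population satisfies
\begin{equation}\label{eq:general}
-\Lambda\Big(\frac{1-\rho_C}2\Big)\le\rho_M\le\Lambda\Big(\frac{1+\rho_C}2\Big).
\end{equation}
Under Assumption~\ref{ass:pos}, $\rho_C\ge0$ and
\begin{equation}\label{eq:positive}
0\le\rho_M\le\Lambda(\rho_C).
\end{equation}
Conversely, every interior point of either region is attained by a population with finitely many groups that satisfies Assumption~\ref{ass:bal}, and hence has $\rho=\rho_M$. For \eqref{eq:positive}, block copulas suffice.
\end{theorem}

It remains to compute $\Lambda$. The key step is an inequality for one cell whose right side telescopes over any partition.

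\begin{lemma}[Cell inequality]\label{lem:cell}
Let $0\le b\le\frac{33}{40}c$, and define on $[-1,1]$
\[
P(t)=\tfrac12(1-t^2)(ct-b\arctan t),\qquad
\psi(z)=-|z|\big\{c(2|z|-1)-b\arctan(2|z|-1)\big\}.
\]
If $h>0$ and $[z-h,z+h]\subset[-1,1]$, then $2h\,\psi(z)\le P(z+h)-P(z-h)$. Equality holds if the interval contains $-1$ or $1$.
\end{lemma}

\begin{theorem}[Closed form and sharp constants]\label{thm:main}
We have
\[
\Lambda(r)=2r-\frac{4+\pi}{6}\,r^2\quad\text{for }0\le r\le\tfrac12,
\qquad
\sqrt{r-\tfrac1{100}}\le\Lambda(r)\le\sqrt r\quad\text{for }\tfrac12\le r\le1 .
\]
Consequently:
\begin{enumerate}
\item[(i)] Over all populations satisfying Assumptions~\ref{ass:bal} and~\ref{ass:pos},
\[
\sup\,(\rho-\rho_C)=\frac{3}{8+2\pi},\qquad \sup_{\rho>0}\frac{\rho-\rho_C}{\rho}=\frac12 .
\]
\item[(ii)] Over all populations satisfying Assumption~\ref{ass:bal} with a given $\rho_C\in[-1,0]$,
\[
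\sup\rho=(1+\rho_C)-\frac{4+\pi}{24}(1+\rho_C)^2 .
\]
\end{enumerate}
Both statements hold without Assumption~\ref{ass:bal} if $\rho$ is replaced by $\rho_M$.
\end{theorem}

Replacing $W$ by $-W$ negates both slopes, so (ii) describes all sign reversals up to boundary points. For instance, a balanced covariate can give $(\rho_C,\rho)=(-0.45,0.45)$ but not $(-0.46,0.46)$.

\section{Numerical Examples}
Each example has two equal groups and satisfies Assumption~\ref{ass:bal}. By symmetry, both groups also have mean child rank $1/2$. Both rank intraclass correlations are therefore zero, and the approximation of \citet{tu} predicts $\rho\approx\rho_C$.

\subsection{Gaussian Setting}
Let $W$ and $\varepsilon$ be standard normal, with $W,\varepsilon,X$ independent, and put $Y=\sigma_X\{a_XW+(1-a_X^2)^{1/2}\varepsilon\}$. Lemma~\ref{lem:pair} and the Gaussian orthant formula give
\[
\rho_{ij}=\frac3\pi\bigg\{\arcsin\frac{a_i\sigma_i}{\sqrt{2(\sigma_i^2+\sigma_j^2)}}+\arcsin\frac{a_j\sigma_j}{\sqrt{2(\sigma_i^2+\sigma_j^2)}}\bigg\}.
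\]
Table~\ref{tab:gauss} evaluates this formula. The group with the more dispersed children has more influence on the overall ranking. The gap is positive when that group is also the more persistent one.

\begin{table}[htbp]
\centering
\caption{Gaussian groups with identical parental distributions.}\label{tab:gauss}
\begin{tabular}{rrrrr}
\toprule
$a_1$&$a_2$&$\sigma_1/\sigma_2$&$\rho_C$&$\rho$\\
\midrule
$0.6$&$0$&$1/2$&$0.291$&$0.237$\\
$0.6$&$0$&$1$&$0.291$&$0.291$\\
$0.6$&$0$&$2$&$0.291$&$0.331$\\
$0.5$&$-0.6$&$2$&$-0.050$&$0.038$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Threshold Setting}\label{sec:threshold}
Give group 1 the partition with no cut, and group 2 a single cut at $0$. Place the children of group 1 in the middle half of the distribution. Children of group 2 fill the top quarter if their parent is above the median, and the bottom quarter otherwise. Then $\rho_{12}=3/4$.

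Block copulas give $(\rho_C,\rho)=(3/8,9/16)$, which attains Theorem~\ref{thm:finite}(iii). Reversed copulas give $(-1/4,1/4)$, which attains Theorem~\ref{thm:finite}(i).

\section{Empirical Illustration}
Table~\ref{tab:psid} compares the PSID income estimates of \citet{wfw} with the frontier. All three pairs lie in the interior of \eqref{eq:positive}. Each is therefore reproduced exactly by a population with positive dependence, and the same parental income distribution, in every group.

\begin{table}[htbp]
\centering
\caption{Reported PSID slopes and the bounds under Assumptions~\ref{ass:bal} and~\ref{ass:pos}.}\label{tab:psid}
\begin{tabular}{lccccc}
\toprule
&$\widehat\rho_C$&$\widehat\rho$&$\Lambda(\widehat\rho_C)$&$1-\widehat\rho_C/\widehat\rho$&$1-\widehat\rho_C/\Lambda(\widehat\rho_C)$\\
\midrule
Father-Child&0.121&0.180&0.225&33\%&46\%\\
Father-Son&0.062&0.099&0.119&37\%&48\%\\
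Father-Daughter&0.180&0.248&0.321&27\%&44\%\\
\bottomrule
\end{tabular}
\end{table}

The actual covariates include the father's education, and we do not suggest that they are balanced. The comparison shows that, even without sampling error, these two slopes alone cannot establish that any group difference was transmitted.

\section{Conclusion}
A covariate unrelated to the parent's outcome can produce a gap $\rho-\rho_C$ arbitrarily close to $3/(8+2\pi)$ under positive dependence. Without positive dependence it can reverse the sign of the slope. We therefore suggest reporting $\rho_M$ next to $\rho$ and $\rho_C$. This requires no further conditional distribution estimates, and \eqref{eq:split} then isolates the part of the gap that vanishes under balance.

Our results have three limitations. First, we have not found $\Lambda$ in closed form on $(1/2,1)$, although the constants and the reversal region in Theorem~\ref{thm:main} do not depend on that range. Second, the outcomes are continuous, so the tie-indexed ranks of \citet{wfw} are not covered. Third, the bounds concern population parameters, and inference on the endpoints in Theorem~\ref{thm:given} remains to be developed.

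\section{Appendix}
For independent bounded variables $A$ and $B$ we use the energy identity \citep{sr}
\begin{equation}\label{eq:energy}
2\,\E|A-B|-\E|A-A'|-\E|B-B'|=2\int(F_A-F_B)^2,
\end{equation}
which follows from $\E|A-B|=\int(F_A+F_B-2F_AF_B)$. We also use
\begin{equation}\label{eq:triple}
\rho=3\,\E[\sgn(Y-Y')\sgn(W-W'')]=3\,\E[\sgn(Y-Y')(R_W-R_W')].
\end{equation}
Ties have probability zero. By dominated convergence, $\rho$ is thus continuous along any path of populations in which $(Y,W)$ varies continuously almost surely.

\begin{proof}[Proof of Lemma~\ref{lem:pair}]
Given $X=x$, the event $\{Y\le y\}$ is contained in $\{U\le F_x(y)\}$ and has the same probability. Since $\E_xT=0$,
\[
\E_{xx'}[\sgn(Y-Y')T]=-2\,\E_{xx'}[T\,\I\{Y\le Y'\}]=2\,\E_{xx'}M_x^T(F_x(Y')).
\]
Adding the same identity with the two draws exchanged gives \eqref{eq:pair}. By symmetry,
\[
\E\rho_{XX'}=3\,\E[\sgn(Y-Y')S]=3\,\E[(2R_Y-1)S]=\rho_M .
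\]
The same calculation within one group gives $\rho_{xx}=\rho_x$. For $x=x'$, both $F_x(Y)$ and $F_x(Y')$ are uniform, so the right side of \eqref{eq:pair} is $6\int_0^1M_x^T$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:iso}]
(i) For real $t$, the set $\{u\in(0,1):z_x(u)\le t\}$ is an interval from $0$ to some $u_t$. If $0<u_t<1$, then $\overline M_x$ is not affine near $u_t$. A least concave majorant is affine near any point where it exceeds the original continuous function, so $\overline M_x(u_t)=M_x(u_t)$. This equality also holds if $u_t\in\{0,1\}$. Hence
\[
\E_x[S\,\I\{Z_x\le t\}]=-M_x(u_t)=-\overline M_x(u_t)=\E_x[Z_x\I\{Z_x\le t\}]
\]
for every $t$, which proves (i).

(ii) The variable $T=z_X(U)$ has $M_x^T=\overline M_x$. Since $z_x$ is nondecreasing, \eqref{eq:pair} with $x=x'$ gives $G(Z_x)=\bar\rho_x$. Next,
\[
1+\rho_x=\tfrac32\,\E_{xx}\big[|S-S'|+\sgn(U-U')(S-S')\big].
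\]
The integrand is nonnegative, and $\sgn(U-U')=\sgn(Z_x-Z_x')$ whenever $Z_x\ne Z_x'$. It is therefore at least $2\sgn(Z_x-Z_x')(S-S')$. By (i), $1+\rho_x\ge3\,\E|Z_x-Z_x'|=2\bar\rho_x$.

(iii) The right side of \eqref{eq:pair} does not decrease when $M$ is replaced by $\overline M$. Thus
\[
\rho_{xx'}\le\tfrac32\,\E_{xx'}[\sgn(Y-Y')(Z_x-Z'_{x'})]\le\tfrac32\,\E|Z_x-Z'_{x'}|.
\]
Scores have mean zero, so $\E|Z_x|\le\E|Z_x-Z_x'|$ by Jensen's inequality. The triangle inequality now gives the second bound.

Under Assumption~\ref{ass:pos} we have $M_x=\overline M_x\ge0$, and the last claims follow from Lemma~\ref{lem:pair}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:given}]
(i) By \eqref{eq:triple},
\[
1-\rho=3\,\E\big[|R_W-R_W'|-\sgn(Y-Y')(R_W-R_W')\big],
\]
and the integrand is nonnegative. On $\{X=X'=i\}$, the differences $R_W-R_W'$ and $V-V'$ almost surely have the same sign, and $|R_W-R_W'|\ge p_i|V-V'|$. Keeping only these events gives $1-\rho\ge\sum_ip_i^3(1-\rho_i)$. Replacing $W$ by $-W$ gives the other bound. The populations $Y=X+U$, $W=tX+V$ attain the endpoints at $t=\pm1$, and all intermediate values by continuity.

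(ii) Under balance, $\rho=\sum_{i,j}p_ip_j\rho_{ij}$, so Lemma~\ref{lem:iso}(iii) gives the upper bound. To attain it, draw $(X,U,V)$ from the given shares and copulas. Let $\preceq$ be the lexicographic order, and set
\[
g_i(u)=\PP\{(z_X(U),X,U)\preceq(z_i(u),i,u)\},\qquad Y=g_X(U),\qquad W=V .
\]
For $u<v$ we have $g_i(v)-g_i(u)\ge p_i(v-u)$. So $Y$ has continuous conditional distributions and conditional rank $U$, and the population is balanced.

Since $Y\ne Y'$ almost surely, the order of $Y$ and $Y'$ is the lexicographic order of their triples. For groups $i\ne j$, the sign of $Y-Y'$ is thus a function of $(Z_i,Z_j')$, and it equals $\sgn(Z_i-Z_j')$ when the scores differ. Lemma~\ref{lem:iso}(i) gives $\rho_{ij}=\frac32\E|Z_i-Z_j'|$ for all such pairs at once.

Applying this argument to $-S$ gives the lower bound, together with strictly increasing functions $g_i^-$ that attain it. The path $Y=tg_X(U)+(1-t)g_X^-(U)$, $W=V$, $0\le t\le1$, covers the interval.
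\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:poly}]
The values $y_j=M(j/N)$ lie in the polytope in $\mathbb R^{N-1}$ defined by
\[
y_j\le Q(j/N),\qquad y_{j-1}+y_{j+1}\le2y_j\qquad(1\le j\le N-1),
\]
with $y_0=y_N=0$. It is bounded, because concavity forces $y_j\ge0$. Since $Q$ is strictly concave, the two constraints with index $j$ cannot both bind. A vertex has at least $N-1$ binding constraints, so exactly one binds for each $j$. A vertex therefore agrees with $Q$ at some grid points and is linear between them; that is, it is some $Q_\Pi$. Barycentric coordinates in a fixed triangulation on the vertices give Borel weights.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
By Lemma~\ref{lem:pair},
\begin{equation}\label{eq:gap}
\rho-\rho_C=\sum_{i\ne j}p_ip_j\Big(\rho_{ij}-\frac{\rho_i+\rho_j}2\Big).
\end{equation}

(i) Each bracket is at most $1$ by Lemma~\ref{lem:iso}(ii) and (iii). Equality holds for $Y=X+U$ and $W=1-U$, where $\rho_i=-1$ and $\rho_{ij}=0$ for $i\ne j$. Replacing $W$ by $-W$ gives the other side.

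(ii) Lemma~\ref{lem:iso} gives $0\le\rho_{ij}\le G(Z_1)=\rho_C$. The bounds are attained by $Y=X+U$ and by $Y=U$, with $W=V$.

(iii) We first show that concave functions $M_1,M_2$ between $0$ and $Q$ satisfy
\begin{equation}\label{eq:tv}
\int_0^1|M_1'-M_2'|\le\tfrac12 .
\end{equation}
The derivatives of $M_i^N$ converge boundedly almost everywhere to those of $M_i$. By Lemma~\ref{lem:poly} and convexity, it suffices to treat $D=Q_{\Pi_1}-Q_{\Pi_2}\not\equiv0$.

Starting from $u_0=0$, let $u_j$ be the largest point such that $D$ is monotone on $[u_{j-1},u_j]$. Stop at $u_n=1$, and put $d_j=u_j-u_{j-1}$. The directions of monotonicity alternate. At an interior peak $u_j$ the slope of $D$ strictly drops, so $u_j$ is a node of $Q_{\Pi_1}$. Likewise, an interior trough is a node of $Q_{\Pi_2}$.

At a peak $u_j$, the concave function $Q_{\Pi_2}$ therefore agrees with $Q$ at $u_{j-1}$ and $u_{j+1}$, and it lies above the chord of $Q$ between them. At $u_j$, the function $Q$ exceeds that chord by $d_jd_{j+1}$. Hence $D(u_j)\le d_jd_{j+1}$. In the same way, $-D(u_j)\le d_jd_{j+1}$ at a trough. Since $D(0)=D(1)=0$,
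\[
\int_0^1|D'|=2\sum_{\text{peaks}}D(u_j)-2\sum_{\text{troughs}}D(u_j)
\le2\sum_{j=1}^{n-1}d_jd_{j+1}
\le2\Big(\sum_{j\text{ odd}}d_j\Big)\Big(\sum_{j\text{ even}}d_j\Big)\le\frac12 .
\]
This proves \eqref{eq:tv}.

Now put $\Delta=F_{Z_1}-F_{Z_2}$. The quantile function of $Z_i$ is $-M_i'$, so $\int|\Delta|\le1/2$. Both scores have mean zero, so $\int\Delta_+=\int\Delta_-\le1/4$. An increment of $\Delta$ is the difference of two probabilities, so $\sup\Delta_++\sup\Delta_-\le1$. It follows that $\int\Delta^2\le1/4$. Lemma~\ref{lem:iso} and \eqref{eq:energy} give
\[
2\rho_{12}-\rho_1-\rho_2\le3\int\Delta^2\le\tfrac34,
\]
and \eqref{eq:gap} gives the bound. The block copulas of Section~\ref{sec:threshold} have $Z_1=0$ and $Z_2=\pm1/2$ with equal probabilities. By Theorem~\ref{thm:given}(ii), they attain the bound for any shares.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:front}]
The laws of partition scores form a convex set. On it, $\E Z^2$ is linear and $G(Z)=3\int F_Z(1-F_Z)$ is concave. Thus $\Lambda$ is concave. If $q$ is the quantile function of $Z$, then
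\[
G(Z)=3\int_0^1q(u)(2u-1)\,du\le(3\,\E Z^2)^{1/2}.
\]
Every partition score has $3\,\E Z^2\le1$, and fine partitions give $G(Z)\to1$. So $\Lambda(r)\le\sqrt r<\Lambda(1)=1$ for $r<1$, and concavity implies strict monotonicity.

Along a maximizing sequence in \eqref{eq:Lambda}, strict monotonicity forces $3\,\E Z^2\to r$. Rounding all cuts to a finite grid makes $\Pi$ finitely valued, and the rounded score converges to $Z$ almost surely as the mesh shrinks. This yields finitely valued partitions with $3\,\E Z^2\to r$ and $G(Z)\to\Lambda(r)$. To make the second moment exact, mix in, with vanishing weight, either the partition with no cut or a fixed partition with $r_\Pi>r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:region}]
\emph{The bounds.} Each value $\overline M_x(u)$ is a supremum over chords with rational endpoints, so it is measurable in $x$. Fix $N$, and write $\overline M_x^N=\sum_\Pi\lambda_\Pi(x)Q_\Pi$ by Lemma~\ref{lem:poly}. Given $(Y,W,X)$, draw $\Pi$ with probabilities $\lambda_\Pi(X)$, and set $Z=m_\Pi(2U-1)$.

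Since $U$ is independent of $(X,\Pi)$, the variable $Z$ is a partition score. It has mean zero in each group, and $M_x^Z=\overline M_x^N$. Concavity and the Lipschitz property give
\[
M_x-1/N\le M_x^Z\le\overline M_x .
\]
The right inequality shows that $3\,\E Z^2=\E r_\Pi=6\,\E\int_0^1M_X^Z\le\E\bar\rho_X$. The left inequality and Lemma~\ref{lem:pair} show that
\[
\rho_M\le\tfrac32\,\E[\sgn(Y-Y')(Z-Z')]+\frac6N\le G(Z)+\frac6N\le\Lambda(\E\bar\rho_X)+\frac6N .
\]
Let $N\to\infty$. By Lemma~\ref{lem:iso}, $\E\bar\rho_X\le(1+\rho_C)/2$ in general, and $\E\bar\rho_X=\rho_C$ under Assumption~\ref{ass:pos}. This proves both upper bounds. The lower bound in \eqref{eq:general} follows on replacing $W$ by $-W$. The one in \eqref{eq:positive} follows from $\rho_{xx'}\ge0$.

\emph{Attainment.} Let $0<r<1$ and $0<y<\Lambda(r)$. Lemma~\ref{lem:front} provides a finitely valued random partition with $3\,\E Z^2=r$ and $G(Z)>y$. Create $J$ groups for each of its values, dividing the probability of that value equally among them. Then $\sum_ip_i^2\le1/J$.

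Block copulas give $\rho_C=r$, and reversed copulas give $\rho_C=2r-1$. In both cases the pooled isotonic score has the law of $Z$, and $0\le\bar\rho_i-\rho_i\le1$. The upper endpoint in Theorem~\ref{thm:given}(ii) is therefore
\[
G(Z)-\sum_ip_i^2(\bar\rho_i-\rho_i)\ge G(Z)-1/J,
\]
and the lower endpoint is at most $1/J$. For large $J$ the interval contains $y$. This covers the interior of \eqref{eq:positive} and, after a change of sign, every interior point of \eqref{eq:general} with $\rho_M\ne0$.

Finally, let $-1<\rho_C\le0$. Take $J$ equal groups with the reversed copula of a single cut at $t$, where $r_\Pi=\frac34(1-t^2)=(1+\rho_C)/2$. The interval in Theorem~\ref{thm:given}(ii) contains $[\rho_C/J,\ \rho_C/J+(1-1/J)r_\Pi]$, and so contains $0$ for large $J$. A change of sign handles $0<\rho_C<1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cell}]
Since $P$ is odd and $\psi$ is even, assume $z\ge0$. Put $H=1-z\ge h$ and
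\[
L(h)=\frac{P(z+h)-P(z-h)}{2h}.
\]
As $P(1)=0$, direct substitution gives $L(H)=-P(2z-1)/(2H)=\psi(z)$. This is the equality case.

Suppose $h<H$. The third divided difference of $P$ at the four points $z\pm h$, $z\pm H$ equals $\{L(H)-L(h)\}/(H^2-h^2)$. By the Hermite--Genocchi formula \citep{deboor}, it also equals $\frac16\E P'''(\xi)$, where $\xi$ is the average of those points with Dirichlet$(1,1,1,1)$ weights. This variable takes values in $[-1,1]$, with mean $z$ and variance $(H^2+h^2)/10$. Hence
\[
\E\xi^2\ge z^2+\frac{(1-z)^2}{10}\ge\frac1{11}.
\]
Differentiation gives, on $[-1,1]$,
\[
P'''(t)=-3c+4b\,\frac{1-t^2}{(1+t^2)^3}\le-3c+4b(1-t^2).
\]
Thus $\E P'''(\xi)\le-3c+\frac{40}{11}b\le0$, and $\psi(z)=L(H)\le L(h)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{The closed form.} Fix $0\le r\le1/2$, and put
\[
b=\frac{2r}3,\qquad c=1-\Big(1+\frac\pi4\Big)b=1-\frac{4+\pi}6\,r .
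\]
Then $b\le1/3$ and $c\ge(8-\pi)/12>0$. Since $\pi<104/33$, we have $b\le\frac{33}{40}c$, so Lemma~\ref{lem:cell} applies.

Consider the score $Z_*$ defined by \eqref{eq:cut}. It is symmetric, and it is zero when there is no cut. Given a cut at $t$, it equals $(t+1)/2$ with probability $(1-t)/2$ and $(t-1)/2$ otherwise. Therefore
\[
3\,\E Z_*^2=r\int_{-1}^1\frac{1-t^2}{(1+t^2)^2}\,dt=r\Big[\frac t{1+t^2}\Big]_{-1}^1=r .
\]
For $z\in[0,1]$ and $s=2z-1$,
\[
\E|z-Z_*|=z+2\,\E(Z_*-z)_+=z+b\int_s^1\frac{(1-t)(t-s)}{(1+t^2)^2}\,dt .
\]
The integrand has the antiderivative
\[
-\frac{1+s}2\arctan t+\frac{(1-s)t-(1+s)}{2(1+t^2)},
\]
so the integral equals $1-z-z(\pi/4-\arctan s)$. Hence $\E|z-Z_*|=b+cz+bz\arctan s$. By symmetry,
\begin{equation}\label{eq:potential}
\E|z-Z_*|=b+2cz^2+\psi(z),\qquad -1\le z\le1 .
\end{equation}

Let $Z$ be any partition score with $3\,\E Z^2\le r$, taken independent of $Z_*$. Summing Lemma~\ref{lem:cell} over the cells gives
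\[
\E\psi(Z)\le\tfrac12\{P(1)-P(-1)\}=0 .
\]
Equality holds for $Z_*$, because each of its cells contains $-1$ or $1$. By \eqref{eq:potential},
\[
\E|Z-Z_*|\le b+\tfrac23cr=\E|Z_*-Z_*'| .
\]
The energy identity \eqref{eq:energy} now gives
\[
\E|Z-Z'|\le2\,\E|Z-Z_*|-\E|Z_*-Z_*'|\le\E|Z_*-Z_*'| .
\]
Thus $\Lambda(r)=G(Z_*)=r+cr=2r-\frac{4+\pi}6r^2$.

\emph{The range $r\ge1/2$.} The upper bound and the case $r=1$ are in Lemma~\ref{lem:front}. For the lower bound, rescale $[-1,1]$ to $[0,1]$ and cut along a uniformly shifted grid of spacing $\ell\in(0,1]$. The rescaled score $A=(1+Z)/2$ is symmetric about $1/2$. Its density is $4a/\ell$ on $[0,\ell/2]$, from the first cell, and $1$ on $[\ell/2,1-\ell/2]$, from the complete cells. Integration gives
\[
r_\ell:=3\,\E Z^2=1-\ell^2+\frac{\ell^3}2,\qquad
G(Z)=6\int_0^1F_A(1-F_A)=1-\frac{\ell^2}2+\frac{\ell^3}5 .
\]
The values $r_\ell$ cover $[1/2,1)$. Moreover,
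\begin{align*}
1-100\{r_\ell-G(Z)^2\}&=(1-\ell)(1+\ell+\ell^2-9\ell^3+16\ell^4-4\ell^5)\\
&\ge(1-\ell)\,\ell^2(3-9\ell+12\ell^2)\ge0 .
\end{align*}
Hence $\Lambda(r)^2\ge r-1/100$.

\emph{Consequences.} The function $\Lambda(r)-r$ is concave on $[0,1]$. It equals $r-\frac{4+\pi}6r^2$ on $[0,1/2]$, and its derivative vanishes at $r=3/(4+\pi)<1/2$. This point is therefore its global maximizer, with value $3/(8+2\pi)$. Concavity also gives $\Lambda(r)\le2r$ on $[0,1]$, and $\Lambda(r)/r\to2$ as $r\downarrow0$. Theorem~\ref{thm:region} now yields (i).

For (ii), apply Theorem~\ref{thm:region} with $r=(1+\rho_C)/2\le1/2$. At the endpoint $\rho_C=-1$, the bound $0$ is approached by $J$ equal groups with $Y=X+U$ and $W=1-U$, for which $\rho=-1/J$. The upper bounds in Theorem~\ref{thm:region} do not use balance, which gives the final claim.
\end{proof}

\end{document}
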